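# Exact Influence Beyond DAGs: The Cost of Feedback Edges under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Yuan and Zhang showed that exact influence spread in the linear threshold model takes linear time on directed acyclic graphs (DAGs) and is #P-hard in general. We study how far their algorithm can be extended to $n$-vertex graphs that become acyclic after deleting a fixed number $k$ of edges. Their algorithm is a monotone arithmetic circuit. We prove unconditionally that such circuits need size $\Omega((n/\log^4 n)^{k+1})$ on some bounded-degree graphs, which is tight up to the logarithmic factor. Thus one feedback edge already makes the cost nearly quadratic. For unrestricted algorithms and every $k\ge2$, we rule out time $O(n^{k-\varepsilon})$ under the counting version of the primal pathwidth SETH, even with bounded degrees and all weights $1/2$. Conversely, these lower bounds together imply that hypothesis. The exponent is nearly optimal, since $O(n^{k+0.372})$ arithmetic operations suffice for $k\ge2$. For division-free circuits on dense graphs, the exponent for one or two feedback edges is exactly that of matrix multiplication.**

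***Keywords*-influence spread; linear threshold model; feedback edges; lower bounds**

## I. Introduction

The influence spread of a seed set is the expected number of vertices that it activates in a social network. Evaluating it is the basic step of the greedy seed selection of Kempe, Kleinberg and Tardos [2]. For the linear threshold (LT) model, Chen, Yuan and Zhang [1] settled the two extreme cases: exact evaluation is #P-hard on general graphs and takes linear time on DAGs. Their LDAG heuristic therefore replaces the neighborhood of each vertex by a DAG, discarding every edge that would close a cycle.

This raises the question of whether a few of those edges could be kept. Say that a graph *has $k$ feedback edges* if deleting at most $k$ edges makes it acyclic. The results of [1] leave room for an exact algorithm with running time $f(k)$ times the size of the graph. In this paper we show that, under the restrictions stated below, the exponent grows by about one with each feedback edge. Throughout, $k$ is fixed and hidden constants may depend on it.

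First, we consider computations that, like the DAG algorithm, only add and multiply edge weights and nonnegative constants (Section III). We construct bounded-degree graphs with $k$ feedback edges on which these monotone computations need $\Omega((n/\log^4n)^{k+1})$ operations, whereas $O(n^{k+1})$ suffice. The bound uses no complexity assumption. It also applies to any attempt to unroll the graph into a larger DAG with the same spread for all weights.

Next, we drop monotonicity (Section IV). We show that a simple path that crosses a DAG $k+1$ times can simulate a program with $k+1$ registers. With one feedback edge, this embeds matrix multiplication into influence computation. With $k\ge2$ feedback edges, it rules out time $O(n^{k-\varepsilon})$, unless the satisfying assignments of formulas of pathwidth $\mathrm{pw}$ can be counted exponentially faster than $2^{\mathrm{pw}}$. We also prove a converse, so no weaker assumption yields these bounds for all $k$.

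Finally, we show that the exponent $k$ cannot be raised by much (Section V). For $k\ge2$, fast matrix multiplication gives an algorithm whose arithmetic cost has exponent below $k+0.372$, and the excess over $k$ tends to zero as $k$ grows.

In summary, the exponent on sparse graphs is exactly $k+1$ for monotone computation. For general algorithms and $k\ge 2$ it is close to $k$, assuming the counting hypothesis. All our bounds concern exact computation in the worst case, and they do not limit approximation.

### A. Related work

We know of no earlier lower bound for LT influence in terms of feedback edges. Liu and Tao [8] prove that seed selection is APX-hard on DAGs, where evaluation is easy. In the independent cascade model, Nakamura and Nishino [9] compute the exact spread in linear time on graphs of bounded pathwidth.

The closest algorithmic problem is to find $p$ disjoint paths in a DAG. Fortune, Hopcroft and Wyllie [4] solve it in time $O(mn^{p-1})$, and our monotone upper bound is the weighted form of their algorithm. Slivkins [10], Chitnis [11], and Akmal, Vassilevska Williams and Wein [12] give hardness results based on clique problems, with exponents that are at most a fraction of $p$. Cao, Qi and Wang [13] recently obtained expected time $O(m+n^{p-3+\omega+\varepsilon})$, where $\omega$ is the matrix multiplication exponent. The speedup in Section V is therefore not new for finding disjoint paths. We include that section because the tightness of our bounds requires the exact weighted sum.

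Monotone lower bounds by decomposition into products go back to Valiant [15] and Jerrum and Snir [14]. Jukna [16] treats simple paths in complete graphs. Kluk and Nederlof [17] apply the method to connectivity problems on graphs of bounded pathwidth, and Komarath, Pandey and Rahul [18] obtain tight exponents for homomorphism polynomials. We use the same general method.

Our hypothesis is the counting form of the primal pathwidth SETH of Lampis [5]. The outline of our equivalence, which splits the variables among $k$ registers in one direction and encodes a dynamic program in the other, follows his treatment of automata intersection. Cancelling with negative weights and then removing them by modular arithmetic is due to Valiant [19]. The new step is to make the passes of a single simple path exchange information, although they interact only by avoiding each other.

## II. Linear threshold model and nearly acyclic graphs

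An *influence graph* $G=(V,E,w)$ is a loopless digraph with $n$ vertices, $m$ edges and positive edge weights, where the weights entering any vertex sum to at most 1. Each vertex draws an independent uniform threshold from $[0,1]$. Initially the seed set $S$ is active, and a vertex becomes active once the weight from its active in-neighbors reaches its threshold. The *spread* $\sigma_L(S)$ is the expected final number of active vertices.

The weight of a path, or of a family of paths, is the product of its edge weights. The following formula is a consequence of the live-edge description in [2].

*Proposition 1 ([1], [3]):* The spread $\sigma_L(S)$ is the total weight of the simple paths, including those of length zero, whose first vertex and no other lies in $S$.

We write $\mathit{Inf}_G(a,b)$ for the total weight of the simple paths from $a$ to $b$. We use this notation for signed or symbolic weights too.

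A graph *has $k$ feedback vertices* if deleting at most $k$ vertices makes it acyclic. This holds whenever it has $k$ feedback edges, and such vertices can be found in linear time for fixed $k$ [20]. Our lower bounds use feedback edges, while our upper bounds allow feedback vertices.

Let $H$ be a weighted DAG with distinct *terminals*: vertices $a_0,\dots,a_{p-1}$ of in-degree zero and $b_0,\dots,b_{p-1}$ of out-degree zero. A *$p$-linkage* is a tuple of vertex-disjoint paths, the $i$-th going from $a_i$ to $b_i$. The *linkage sum* is the total weight of all $p$-linkages.

*Lemma 2:* If $G$ has $k$ feedback vertices, then $\sigma_L(S)$ is a sum of $O(k!)$ linkage sums, each with $p\le k+1$, in a DAG with at most $n+k+2$ vertices and $m+2n$ edges. Each edge weight of this DAG is 1 or a weight of $G$.

**Proof.** Delete the edges entering $S$. Add a vertex $s^*$ with an edge to every seed, and a vertex $t^*$ with an edge from every vertex of $V$, all of weight 1. By Proposition 1, the spread is $\mathit{Inf}(s^*,t^*)$.

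Split each feedback vertex $v$ into $v^{in}$, which keeps its incoming edges, and $v^{out}$, which keeps its outgoing edges. The result is a DAG. The simple paths from $s^*$ to $t^*$ whose feedback vertices are $v_1,\dots,v_j$, in this order, correspond to the linkages with terminal pairs $(s^*,v_1^{in}),(v_1^{out},v_2^{in}),\dots,(v_j^{out},t^*)$. Now sum over all sequences of distinct feedback vertices. □

We always number the vertices of $H$ by $1,\dots,N$ in a topological order, with the $a_i$ first and the $b_i$ last. In the pebble game of [4], pebble $i$ starts on $a_i$. A *move* takes the lowest pebble along an edge to an unoccupied vertex. A *play* is a sequence of moves that ends with each pebble $i$ on $b_i$.

*Lemma 3 ([4]):* Taking the traces of the pebbles is a bijection from plays to linkages.

**Proof.** The lowest occupied position increases with every move, so a vacated vertex is never entered again. Hence the traces are disjoint. Conversely, a linkage determines every move. The lowest pebble is on one of the last $p$ vertices only when all pebbles have arrived, so these moves form a play. □

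A *circuit* has variables and real constants as inputs, and addition and multiplication gates of fan-in two. Its size is its number of nodes. It is *monotone* if its constants are nonnegative. For a fixed digraph and seed set, a circuit *computes the spread* if it maps every admissible vector of edge weights to $\sigma_L(S)$. The admissible vectors contain an open set, so such a circuit computes the polynomial of Proposition 1 identically. Algorithm 2 of [1] is a monotone circuit of size $O(n+m)$.

## III. Lower bound for monotone computation

In this section we determine the monotone cost of $k$ feedback edges on sparse graphs, up to a polylogarithmic factor.

*Theorem 1:* Fix $k\ge1$.

(a) On every graph with $k$ feedback vertices, the spread of any seed set has a monotone circuit of size $O((m+n)n^k)$.

(b) For infinitely many $n$, there is an $n$-vertex graph with $k$ feedback edges, in- and out-degrees at most $k+1$, and a single seed, for which every monotone circuit computing the spread has size $\Omega((n/\log^4n)^{k+1})$.

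We use the following standard decomposition (see [14], [15]).

*Lemma 4:* Let a monotone circuit of size $s$ compute a homogeneous polynomial $f$ of degree $D\ge3$. Then $f$ is a sum of at most $s$ products $gg'$, where $g$ and $g'$ are homogeneous, have nonnegative coefficients, and have degree at least $D/3$.

**Proof.** Prune the nodes that compute zero. Starting at the output, repeatedly pass to a child of largest degree until the degree is at most $2D/3$. The node reached computes a polynomial $g$ of degree greater than $D/3$. Treating this node as a new variable shows that $f=f_0+gg'$. Here $g'$ has nonnegative coefficients, and $f_0$ is the output when the node is set to zero. Nothing cancels, so $f_0$, $g$ and $g'$ are homogeneous and $\deg g'\ge D/3$. Repeat with the smaller circuit for $f_0$. □

**Proof of Theorem 1.** For (a), apply Lemmas 2 and 3. The pebble configurations and moves form a DAG. A move is specified by a pebble, an edge, and at most $k$ other positions, so there are $O((m+n)n^k)$ moves. Summing path weights in this DAG takes two gates per move.

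For (b), let $p=k+1$, let $d$ be large, and put
$$W=2^d,\qquad L=3pd(d+1).$$

*The graph.* The *core* has layers $0,\dots,L$, each a copy of $\{0,1\}^d$. The edges of *level* $j$ go from $x_1\cdots x_d$ in layer $j-1$ to $x_2\cdots x_d0$ and $x_2\cdots x_d1$ in layer $j$.

For each $i=0,\dots,k$, add a complete binary out-tree with root $a_i$ whose leaves are layer 0. Also add a complete binary in-tree with root $b_i$ whose leaves are layer $L$. The non-leaf vertices of these trees are all distinct. Finally, add the feedback edges $(b_{i-1},a_i)$ for $1\le i\le k$. The seed is $a_0$. The degree bounds hold, and $n=\Theta(Wd^2)$.

Call the edge set of $p$ vertex-disjoint paths from layer 0 to layer $L$ a *bundle*. A simple path from $a_0$ has at most $p(L+2d)+k$ edges. If equality holds, it crosses the core $p$ times, and its core edges form a bundle. Every bundle arises in this way, by joining its $i$-th path to $a_i$ and $b_i$ through their trees.

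Take a monotone circuit of size $s$ for the spread. At each addition whose inputs have different degrees, discard the input of smaller degree. The circuit now computes the homogeneous part of highest degree. Set all variables outside the core to 1. We obtain a monotone circuit of size at most $s$ for a polynomial of degree $pL$ whose monomials are exactly the bundles. Decompose this polynomial by Lemma 4.

*The structure of one product.* Fix a product $gg'$, and let $\mathcal A$ and $\mathcal B$ be the sets of monomials of $g$ and $g'$. Any $A\in\mathcal A$ and $B\in\mathcal B$ are disjoint edge sets whose union is a bundle. We say that the product *covers* this bundle. The set $E_{\mathcal A}=\bigcup_{A\in\mathcal A}A$ is disjoint from every $B\in\mathcal B$, so $A=(A\cup B)\cap E_{\mathcal A}$.

A bundle has $p$ edges at every level, and equal in- and out-degree at each vertex of layers $1,\dots,L-1$. By comparing with one fixed $B\in\mathcal B$, we see that the following are the same for all $A\in\mathcal A$:

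- the number $r_j$ of edges of $A$ at level $j$;
- the set $Z$ of vertices in layers $1,\dots,L-1$ whose in- and out-degrees in $A$ differ.

Every covered bundle passes through all of $Z$, so $|Z|\le pL$.

*Random bundles.* Choose paths $R_0,\dots,R_k$ from layer 0 to layer $L$, independently and uniformly. Each is a uniform string of $L+d$ bits, and its edge at level $j$ is the window of bits $j,\dots,j+d$. Thus its vertex in each layer is uniform, and its edges at levels spaced at least $d+1$ apart are mutually independent. The paths are disjoint with probability at least $1-p^2(L+1)/W$, which is at least $1/2$ for large $d$.

Let $\mathcal E$ be the event that the paths are disjoint and form a bundle covered by $gg'$. We claim that
$$\Pr(\mathcal E)\le (pL/W)^p. \tag{III.1}$$

Suppose first that $r_j=p$ at some level and $r_{j'}=0$ at another. On $\mathcal E$, each $R_i$ then has an edge in $A$ and an edge in $B$. It therefore has two consecutive edges in different parts. Their common vertex lies on no other path, so it belongs to $Z$. The paths meet the fixed set $Z$ independently, each with probability at most $|Z|/W$. This gives (III.1).

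Otherwise, exchanging $g$ and $g'$ if necessary, we have $r_j<p$ for all $j$. Since $\sum_jr_j\ge pL/3$, at least $L/3$ levels satisfy $0<r_j<p$. Some residue class modulo $d+1$ contains at least $pd$ of these levels. For each level $j$ among those, let $X_j$ count the paths whose edge at level $j$ lies in $E_{\mathcal A}$. The $X_j$ are independent binomial variables with $p$ trials, and $\mathcal E$ requires $X_j=r_j$ for all of them.

A binomial variable with $p$ trials takes any given value $0<r<p$ with probability at most $1/2$. Indeed, if its point probability $q_r$ is positive, then
$$\frac{q_{r-1}q_{r+1}}{q_r^2}=\frac{r(p-r)}{(r+1)(p-r+1)}\ge\frac14,$$
and so $q_{r-1}+q_{r+1}\ge q_r$. Hence $\Pr(\mathcal E)\le2^{-pd}=W^{-p}$, which again gives (III.1).

Every bundle is covered by one of at most $s$ products. Therefore $s\ge\frac12(W/(pL))^p$. Since $W/L=\Theta(n/\log^4n)$, part (b) follows. □

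The theorem also limits unrolling. Suppose a DAG carries copies of the weights of this graph and nonnegative constants. Suppose also that the activation probabilities of some of its vertices sum to the original spread, for all weights. Running Algorithm 2 of [1] on it gives a monotone circuit, so the DAG has size $\Omega((n/\log^4n)^{k+1})$.

## IV. Lower bounds for general computation

We first show how a simple path simulates a program. We then apply the simulation to matrix multiplication and to counting satisfying assignments.

### A. Simulating register programs

A *program* has registers $0,\dots,k$ and a sequence of $\tau$ gates. Register $i$ has a finite state set $\Sigma_i$ with a distinguished state $*$. A gate is a set of rules, and is of one of two kinds:

- A *unary* gate acts on one register. Each rule $x\to x'$ has a weight.
- A *binary* gate acts on register 0 and one register $i\ge1$. Each rule $(x,y)\to(x',y')$ has weight 1.

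We require each register to take part in some binary gate. A *run* applies one rule of each gate in order, starting and ending with all registers in state $*$. Its weight is the product of its rule weights. The *value* of the program is the total weight of its runs.

We associate a weighted graph $J$ with the program. It has a vertex $[t,i,x]$ for every time $0\le t\le\tau$, register $i$ and state $x\in\Sigma_i$. Gate $t$ contributes the following.

1. For each register $i$ that it does not use and each $x\in\Sigma_i$, an edge $[t-1,i,x]\to[t,i,x]$ of weight 1.
2. For each unary rule $x\to x'$ on register $i$, an edge $[t-1,i,x]\to[t,i,x']$ with the weight of the rule.
3. For each binary rule $\rho:(x,y)\to(x',y')$ on registers 0 and $i$, two new *twins* $\rho^+$ and $\rho^-$. Each twin has edges of weight 1 from $[t-1,0,x]$ and $[t-1,i,y]$, and edges to $[t,0,x']$ and $[t,i,y']$. The outgoing edges of $\rho^\pm$ have weight $\pm1$.

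Put $a_i=[0,i,*]$ and $b_i=[\tau,i,*]$. Add feedback edges $(b_{i-1},a_i)$ of weight 1 for $1\le i\le k$.

*Lemma 5:* If the program has $\beta$ binary gates and value $\nu$, then
$$\mathit{Inf}_J(a_0,b_k)=(-2)^\beta\kappa\,\nu, \tag{IV.1}$$
where $\kappa$ is an integer with $1\le\kappa\le2^\beta$ that can be computed with $O(\beta)$ additions.

**Proof.** Call a simple path from $a_0$ to $b_k$ *paired* if it contains both twins or neither twin of every binary rule. Fix an order on the rules. In an unpaired path, take the first rule with exactly one twin present, and replace that twin by the other. This is an involution on unpaired paths that negates the weight. Hence only paired paths contribute.

Deleting the feedback edges from a paired path leaves disjoint *passes* from time 0 to time $\tau$. They start at the vertices $a_i$ with $i$ in some set $I\ni0$. We show by induction that at every time there is exactly one pass in each register of $I$, and none elsewhere.

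Edges of the first two kinds preserve the register. At a binary gate on registers 0 and $i$, the pass in register 0 enters a twin of some rule $\rho$. Another pass must use the other twin. By disjointness, these two passes use both in-neighbors and both out-neighbors of the twins. Thus $i\in I$, the two states change according to $\rho$, and the induction continues. Every register occurs in a binary gate, so $I=\{0,\dots,k\}$ and the passes trace a run.

Now fix a run. A system of disjoint passes tracing it is specified by two choices at each binary gate: which twin the pass from register 0 takes, and whether the two passes exchange registers. Each such system has $(-1)^\beta$ times the weight of the run.

The exchanges determine a permutation $\pi$ such that the pass from $a_i$ ends at $b_{\pi(i)}$. The passes and the feedback edges form a single path exactly when $i\mapsto\pi(i)+1 \pmod{k+1}$ is a cycle of length $k+1$. Let $\kappa$ count the choices of exchanges with this property. It does not depend on the run, and it is positive because making no exchange works. The choices of twins contribute a factor $2^\beta$, which proves (IV.1).

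To compute $\kappa$, go through the binary gates while keeping a count for each of the $(k+1)!$ permutations. □

### B. One feedback edge and matrix multiplication

*Theorem 2:* For every $N$, there is a graph with $O(N)$ vertices, one feedback edge and a single seed, for which every circuit computing the spread, monotone or not, has size $\Omega(N^\omega)$.

**Proof.** Take $k=1$ and $\Sigma_0=\Sigma_1=\{*,1,\dots,N\}$, and let $u,v$ range over $1,\dots,N$. The first gate has the rules $(*,*)\to(u,u)$. Three unary gates on register 1 follow, with rules $u\to v$ of symbolic weights $X_{uv}$, $Y_{uv}$ and $Z_{uv}$ respectively. The last gate has the rules $(u,u)\to(*,*)$. The value of this program is $\operatorname{tr}(XYZ)$.

Take the digraph underlying $J$, add an edge $e$ from $b_1$ to a new vertex, and let $a_0$ be the seed. Suppose a circuit of size $s$ computes its spread polynomial. The difference between the outputs at $w(e)=1$ and $w(e)=0$ is $\mathit{Inf}(a_0,b_1)$. This is a polynomial identity, so we may substitute the signed weights of $J$. By Lemma 5, $\operatorname{tr}(XYZ)$ has a circuit of size $O(s)$.

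All first partial derivatives of a polynomial can be computed with constant-factor overhead [21]. Differentiating with respect to $Z$ gives a circuit of size $O(s)$ for $XY$. The tensor rank of $N\times N$ matrix multiplication is at most twice the size of any such circuit, and is at least $N^\omega$ [22, Chs. 14–15]. □

This graph has $O(N^2)$ edges. Circuits of linear size for one feedback edge would therefore imply $\omega=2$.

### C. Equivalence with a counting hypothesis

A *path decomposition* of a CNF formula $\varphi$ is a sequence of sets of variables, called bags. Each variable must occur in a nonempty interval of bags, and the variables of each clause must lie together in some bag. Its *width* is the largest bag size minus one.

*Definition 1 (#pw-SETH):* This is the hypothesis that for no $\delta>0$ can one count the satisfying assignments of a CNF formula $\varphi$, given with a path decomposition of width $\mathrm{pw}$, in time $2^{(1-\delta)\mathrm{pw}}|\varphi|^{O(1)}$.

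The hypothesis follows from its decision version in [5]. By putting all variables in one bag, it also follows from the hypothesis that CNF-SAT with $N$ variables and unbounded clause width has no $2^{(1-\delta)N}|\varphi|^{O(1)}$ algorithm. The recently reported refutations of ETH and bounded-width SETH leave the latter hypothesis open [6], [7].

Call an influence graph *binary uniform* if all in-degrees are 0 or 2, all out-degrees are at most 2, and all weights are $1/2$. These are the uniform weights used in the experiments of [1]. Let $\ell$ be the number of vertices on a longest simple path. On a binary uniform graph, $2^\ell\sigma_L(S)$ is an integer. We allow factors polynomial in $\ell$ below, so that the lower bound does not come from the length of the numbers.

*Theorem 3:* The following statements are equivalent.

(a) #pw-SETH is false.

(b) For some $k\ge2$ and $\varepsilon>0$, the spread of a single seed in binary uniform graphs with $k$ feedback edges can be computed in time $n^{k-\varepsilon}\ell^{O(1)}$.

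(c) There are $\delta>0$ and $C$ such that, for every fixed $k$, the spread of any seed set in binary uniform graphs with $k$ feedback vertices can be computed in time $O(n^{(1-\delta)k+C})$.

We first remove the signs from the simulation.

*Lemma 6:* Let $J$ be a digraph with weights $\pm1$, $N$ vertices, $M$ edges and $k$ feedback edges, whose simple paths have at most $\ell_J$ vertices. Let $a\ne b$ be vertices, where $b$ has out-degree zero, and let $h>\lceil\log_2N\rceil$ be an integer. Then $\mathit{Inf}_J(a,b)$ modulo $2^h+1$ can be obtained from the spreads of $\{a\}$ in two binary uniform graphs. These graphs have $k$ feedback edges, $O((N+M)h)$ vertices and $\ell=O(h\ell_J)$. They can be built in time nearly linear in their size.

**Proof.** At each vertex of $J$, root a balanced binary out-tree with one leaf per outgoing edge, and a balanced binary in-tree with one leaf per incoming edge. Replace each edge $(u,v)$ by a path between its two leaves. Choose the length of this path so that the whole route from $u$ to $v$ has $2h$ edges if the weight was $1$, and $3h$ edges if it was $-1$. The trees have depth less than $h$, so the new path has at least one edge.

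Give each vertex of in-degree one a new in-neighbor of in-degree zero, and set all weights to $1/2$. The resulting graph $G$ is binary uniform and meets the size bounds. It becomes acyclic if we delete one edge from the path replacing each feedback edge.

The simple paths from $a$ to $b$ in $G$ correspond bijectively to those in $J$. Modulo $2^h+1$, the number 2 is invertible, $2^{-2h}\equiv1$ and $2^{-3h}\equiv-1$. Hence $\mathit{Inf}_G(a,b)\equiv\mathit{Inf}_J(a,b)$.

For the second graph, add to $G$ a vertex whose in-neighbors are $b$ and a new source. This increases the spread of $\{a\}$ by exactly $\mathit{Inf}_G(a,b)/2$. □

**Proof of Theorem 3.** *(b) implies (a).* We may assume that $\varepsilon\le1$ and that $\varphi$ has a clause. Convert the decomposition into $O(|\varphi|)$ operations, each of which introduces a variable, tests a clause, or forgets a variable. Each variable is introduced and forgotten once, and at most $\mathrm{pw}+1$ are present at a time. Each clause is tested once, while all its variables are present.

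Put $q=\lceil(\mathrm{pw}+1)/k\rceil$. Let $\Sigma_0=\{0,1\}$ and $\Sigma_1=\dots=\Sigma_k=\{0,1\}^q$, with $*$ the all-zero state. Each present variable occupies one bit of registers $1,\dots,k$. We translate the operations into gates whose rules all have weight 1.

- To introduce a variable, a unary gate changes a free bit from 0 to either 0 or 1.
- To forget a variable, a unary gate resets its bit to 0.
- To test a clause, we use $k$ binary gates. The $i$-th sets register 0 to 1 if a variable in register $i$ satisfies the clause, and changes nothing otherwise. We then modify the last gate: it keeps only the rules that would leave 1 in register 0, and writes 0 there instead.

The runs correspond bijectively to the satisfying assignments, so the value $\nu$ is their number. Each gate has at most $2^{q+1}$ rules. Thus $J$ has $O(2^q|\varphi|)$ vertices and edges, and $\ell_J=O(|\varphi|)$.

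Choose $h=O(|\varphi|)$ large enough for Lemma 6, and at least $\beta$ plus the number of variables. Lemmas 5 and 6 give $\kappa\nu$ modulo $2^h+1$. Since $0\le\kappa\nu\le2^h$, this determines $\nu$.

The two graphs have $n=O(2^q|\varphi|^2)$ and $\ell=O(|\varphi|^2)$. As $k-\varepsilon\ge1$, the total time, including their construction, is
$$2^{q(k-\varepsilon)}|\varphi|^{O(1)}=2^{(1-\varepsilon/k)\mathrm{pw}}|\varphi|^{O(1)}.$$

*(a) implies (c).* Suppose that counting takes time $O(2^{(1-\delta)\mathrm{pw}}|\varphi|^c)$, with $0<\delta<1$ and $c\ge1$. By Lemma 2, it suffices to compute a linkage sum with $p\le k+1$ in a DAG with $N=O(n)$ vertices and weights in $\{1/2,1\}$.

Divide a play into rounds $t=1,\dots,N-p$. In round $t$ the pebble on vertex $t$ moves, if there is one. Let $\lambda=\lceil\log_2(N+1)\rceil$. We use a block $x_{t,j}$ of $\lambda$ variables for the position of pebble $j$ after round $t$. Unit clauses fix the initial and final positions.

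A further block $c_t$ of $\lambda+O(1)$ variables encodes either "idle" or a pair $(i,v)$, where $i$ is a pebble and $(t,v)$ is an edge. It also contains a coin bit. This bit must be 0 if an edge of weight $1/2$ is named, and is free otherwise.

For each $t$ and $j$ we impose one constraint on $c_t$, $x_{t-1,j}$ and $x_{t,j}$. It requires that $c_t$ is a valid code and that the following hold.

- If $c_t$ names $(j,v)$, then $x_{t-1,j}=t$ and $x_{t,j}=v$.
- Otherwise $x_{t,j}=x_{t-1,j}\ne t$, and this position differs from the destination named by $c_t$, if any.

A play of weight $\gamma$ corresponds to exactly $2^{N-p}\gamma$ solutions, and every solution describes a play. By Lemma 3, the number of solutions is $2^{N-p}$ times the linkage sum.

Each constraint has $3\lambda+O(1)$ variables, so it can be written with $O(N^3)$ clauses and no new variables. The formula has size $O(N^5)$. The bags
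$$\{c_t,\ x_{t,0},\dots,x_{t,j},\ x_{t-1,j},\dots,x_{t-1,p-1}\},$$
in lexicographic order of $(t,j)$, form a path decomposition of width at most $(k+3)\lambda+O(1)$. Counting thus takes time $O(N^{(1-\delta)(k+3)+5c})$, and (c) holds with $C=3+5c$.

*(c) implies (b).* Choose $k\ge2$ with $\delta k\ge C+1$. □

## V. A nearly matching algorithm

We now show that Theorem 2 is tight and that the exponent in Theorem 3 is nearly so. Let $\omega_k$ be the exponent, in terms of $z$, of multiplying a $z^{k-1}\times z$ matrix by a $z\times z$ matrix over the rationals. It is nondecreasing in $k$, with $\omega_1=2$ and $\omega_2=\omega<2.372$ [24]. For $k\ge2$, counting entries and splitting into square blocks give $k\le\omega_k\le k+\omega-2$. Moreover, $\omega_k-k\to0$ as $k\to\infty$ [23].

*Theorem 4:* Fix $k\ge1$ and $\varepsilon>0$. On graphs with $k$ feedback vertices, the spread of any seed set can be computed with $O(n^{\max(\omega,\omega_k)+\varepsilon})$ additions and multiplications, using rational constants.

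**Proof.** By Lemma 2, it suffices to compute a linkage sum in a DAG with $N=O(n)$ vertices. Add isolated vertices to make $N$ a power of two. Let $\Gamma(u,v)$ be the total weight of the paths from $u$ to $v$. If $M$ is the weight matrix, then $\Gamma=\prod_{0\le j<\log_2N}(I+M^{2^j})$, which costs $O(N^{\omega+\varepsilon})$ operations. This handles one terminal pair. We treat $p=k+1$ pairs, since fewer pairs correspond to a smaller $k$.

*Expanding the disjointness condition.* Put $\mu_j=(-1)^j(1-j)$, so that $\mu_0=1$ and $\mu_1=0$. For a finite set $R$, the sum $\sum_{T\subseteq R}\mu_{|T|}$ equals 1 if $|R|\le1$ and 0 otherwise. We apply this identity at each non-terminal vertex, with $R$ the set of paths that visit it. The paths cannot meet at terminals.

A *marking* assigns to each non-terminal $v$ a set $T_v\subseteq\{0,\dots,k\}$ with $|T_v|\ne1$. The *chain* of $i$ consists of $a_i$ followed by the vertices $v$ with $i\in T_v$, in increasing order. The weight of the marking is $\prod_v\mu_{|T_v|}$ times the product of $\Gamma$ over consecutive vertices of all chains.

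Let $F(u)$ be the total weight of the markings whose chains end at $u=(u_0,\dots,u_k)$. Expanding the identity over all vertices shows that the linkage sum is
$$\sum_uF(u)\prod_i\Gamma(u_i,b_i). \tag{V.1}$$

The empty marking gives $F(a)=1$, where $a=(a_0,\dots,a_k)$. Every other marking ends at a tuple whose maximum is a non-terminal and is attained at least twice. We call such tuples *states*. There are only $O(N^k)$ of them.

For a state $u$, let $v=\max u$, and let $T=\mathrm{top}(u)$ be the set of indices attaining the maximum. Removing the last nonempty set from a marking gives
$$F(u)=\mu_{|T|}\sum_{u'}F(u')\prod_{i\in T}\Gamma(u'_i,v). \tag{V.2}$$
Here $u'$ ranges over $a$ and the states, subject to $\max u'<v$ and $u'_i=u_i$ for all $i\notin T$.

We initialize the table $F$ with the terms for $u'=a$, and then run Algorithm 1 on $\{1,\dots,N\}$. Each remaining term of (V.2) is added exactly once, after $F(u')$ has become final.

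**Algorithm 1** SOLVE($I$), for an interval $I$ of vertices

```
1: if |I| = 1 then return
2: split I into its lower half I1 and upper half I2
3: SOLVE(I1)
4: add all terms of (V.2) from states u' with max u' in I1
   to states u with max u in I2
5: SOLVE(I2)
```

*The cost of line 4.* Let $z=|I_1|=|I_2|$. Fix $T'=\mathrm{top}(u')$ and $T=\mathrm{top}(u)$, for which there are $O(1)$ choices. Partition $\{0,\dots,k\}$ into $C_1=T'$ and singletons $C_2,\dots,C_r$, so that $r=k+2-|T'|\le k$.

The state $u'$ is described by its values on these classes, a vector $y\in I_1\times\{1,\dots,N\}^{r-1}$. Put $F'(y)=F(u')$ if $y$ describes a state with top set $T'$, and $F'(y)=0$ otherwise. For $v\in I_2$, the term to be added is
$$\mu_{|T|}\,F'(y)\prod_{j=1}^r\Gamma(y_j,v)^{|C_j\cap T|}.$$
Its target $u$ depends only on $v$ and on the $y_j$ with $C_j\not\subseteq T$. Targets that are not states are ignored.

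Cut the range of $y$ into at most $(N/z)^{k-1}$ cubes of side $z$, and consider one cube. There are two cases.

- Some $C_j$ is contained in $T$. Then the target does not depend on $y_j$. We compute all the sums $\sum_{y_j}F'(y)\Gamma(y_j,v)^{|C_j|}$ by multiplying a $z^{r-1}\times z$ matrix by a $z\times z$ matrix. Each of the $z^r$ results is multiplied by the remaining factors and added to its target.
- No $C_j$ is contained in $T$. Then $T\subsetneq T'$, so $|T'|\ge3$ and $r\le k-1$. We add the $z^{r+1}\le z^k$ terms directly.

In both cases the cube costs $O(z^{\omega_k+\varepsilon})$ operations. There are $N/(2z)$ calls with halves of size $z$. Since $\omega_k\ge k$, the total over all powers of two $z<N$ is
$$\sum_zO\big((N/z)^kz^{\omega_k+\varepsilon}\big)=O(N^{\omega_k+\varepsilon}).$$
Evaluating (V.1) takes $O(N^k)$ further operations. □

**Bit complexity.** On a binary uniform graph, $2^\ell\sigma_L(S)$ is an integer of $O(\ell+\log n)$ bits. An upper bound on $\ell$ within a constant factor comes from a longest path in the DAG left after deleting the feedback vertices. We can therefore run the algorithm modulo $O(\ell+\log n)$ small odd primes, avoiding the finitely many that divide denominators of its constants, and apply Chinese remaindering.

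For $k\ge2$ this takes time $n^{\omega_k+\varepsilon}\ell^{O(1)}$. Under #pw-SETH, the optimal exponent of $n$ in bounds of this form thus lies between $k$ and $\omega_k$. Theorems 2 and 4 also show that the worst-case circuit size with one or two feedback edges is $n^{\omega+o(1)}$.

## VI. Future work

Several questions remain. First, for general algorithms on sparse graphs we leave a gap between the exponents $k$ and $\omega_k$, which closes for all $k\ge2$ if $\omega=2$. Second, Theorem 3 gives no superlinear bound for one feedback edge, and it would be useful to know whether subtraction allows a truly subquadratic algorithm on sparse graphs in that case. Third, Theorem 1 is tight for sparse graphs, and one may ask whether monotone circuits need about $mn^k$ gates at every density. Finally, our hard graphs let many passes share the same wide region. Finding conditions that exclude this, and that hold in the neighborhoods of real networks, could lead to tractable local structures richer than DAGs.
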